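# On the convergence of monotone generalized hill climbing algorithms with finite inner loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized hill climbing (GHC) algorithms are local search methods that accept uphill moves according to an arbitrary random rule. The convergence theorem of Johnson and Jacobson concerns their equilibrium distributions, and so presupposes infinitely long inner loops. This paper proves convergence of the algorithm itself, with finite inner loops, for hill climbing probabilities that decrease to zero and generation probabilities that are bounded away from zero. No reversibility, exponential form, common scale, or convergence of the equilibria is assumed.

Suppose there are $n$ local, non-global optima. At iteration $k$, let $M_k$ be the inner loop length, $T_k$ the largest mean number of visits to local optima before a global optimum is reached, and $\varepsilon_k$ the largest mean number of such visits between consecutive visits to global optima. The algorithm converges in probability if
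$$\sum_k \frac{M_k}{T_k(1+\ln T_k)^{\alpha}}=\infty\quad\text{and}\quad \varepsilon_k=O\big((1+\ln T_k)^{-\beta}\big)$$
for some $\alpha>1-1/n$ and $\beta>1$. For every $n\ge2$ both thresholds are exact, and both endpoints fail. One counterexample satisfies all the conditions of Johnson and Jacobson, yet with positive probability never finds a global optimum.

*Keywords:* Hill climbing algorithms; Simulated annealing; Inhomogeneous Markov chains; Convergence; Local search

## 1. Introduction

Hard discrete optimization problems are commonly attacked by local search, which repeatedly replaces a solution by a cheaper neighbor. Since this process stops at the first local optimum, many variants also accept some uphill moves. Examples are simulated annealing, threshold accepting [6] and the noising method [3]. *Generalized hill climbing* (GHC) describes these methods in one framework. An outer loop selects the distribution of a random tolerance, and an inner loop accepts the moves whose cost increase is within that tolerance.

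Johnson and Jacobson [12] give conditions, based on path probabilities between local and global optima, under which the equilibrium distributions of the inner loops concentrate on the global optima. They need neither exponential acceptance probabilities nor reversibility. However, they assume that the equilibria converge, and their conclusion describes the algorithm only when each inner loop runs to equilibrium.

The available results for finite inner loops require more structure. Hajek [9] gives a necessary and sufficient condition for simulated annealing. Tsitsiklis [17], Connors and Kumar [4], and Niemiro and Pokarowski [14] remove reversibility, but require each transition probability to be comparable to a fixed power of one parameter. Del Moral and Miclo [5] let the exponents vary, under convergence and smoothness assumptions. Anily and Federgruen [1] allow general acceptance probabilities. They use a series in a power of the smallest acceptance probability, together with regularity assumptions that give the equilibria bounded variation. The merging estimates of [13,16] rely on monotonicity or stability of reference measures.

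This paper replaces such structure by the assumption that the hill climbing probabilities decrease. Their ratios, and hence the equilibria, may oscillate without bound. The main result is a convergence theorem for this class, stated in terms of path probabilities alone. Its series differs from Hajek's by a power of a logarithm. This correction is unavoidable: with $n\ge 2$ local optima, the critical power is exactly $1-1/n$. The critical power in the accompanying condition on escapes from the global optima is also determined.

Section 2 fixes the notation. Section 3 states the convergence theorem and its sharpness. Section 4 applies the theorem, and Section 5 discusses its scope. The proofs are in the appendices.

## 2. Definitions and notation

An instance consists of a set $\Omega$ of $N$ solutions, costs $c_i$, and neighborhoods $\eta(i)\subset\Omega$. Write $\Delta_{i,j}=c_j-c_i$. Let $G$ be the set of global optima. Let $L$ be the set of *local optima*, meaning solutions outside $G$ with no strictly cheaper neighbor. Put $H=\Omega\setminus(L\cup G)$, and assume $n=|L|\ge1$.

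Outer iteration $k=1,2,\dots$ consists of $M_k\ge1$ steps. A step from $i$ generates $j\in\eta(i)$ with probability $g_{i,j}(k)$, and accepts it if a freshly drawn nonnegative random variable $R_k(i,j)$ is at least $\Delta_{i,j}$. The transition matrix $P(k)$ therefore satisfies
$$P_{i,j}(k)=g_{i,j}(k)\Pr(R_k(i,j)\ge\Delta_{i,j}),\qquad j\ne i.$$
Let $X_t$ be the solution after $t$ steps, and let $k(t)$ be the iteration containing the step from $X_t$ to $X_{t+1}$. The algorithm *converges* if $\Pr(X_t\in G)\to1$ for every initial solution.

The following conditions are used.

- **(A1)** For each $k$, the set $G$ is accessible from every solution under $P(k)$.
- **(A2)** There is $\gamma>0$ with $g_{i,j}(k)\ge\gamma$ for all $i$, all $j\in\eta(i)$ and all $k$.
- **(A3)** $a_k=\max\{P_{i,j}(k):i\in G,\ j\notin G\}$ tends to zero.
- **(A4)** There is $K\ge1$ with $P_{i,j}(k')\le KP_{i,j}(k)$ for all $i\neq j$ and $k'\ge k$.

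Suppose that the basic conditions (a)–(d) of [12] hold and that the acceptance probabilities are eventually nonincreasing. Then (A1)–(A4) hold, with $K=1/\gamma$, once finitely many iterations are discarded.

Throughout, $C$ and $\kappa$ denote positive constants that depend only on $N$, $\gamma$ and $K$. Their values may change from line to line.

**Definition 2.1** ([12]). For $i,j\in L\cup G$, the *path probability* $P_k(i\to j)$ is the probability that the chain with fixed matrix $P(k)$, started at $i$, makes its next visit to $L\cup G$ at $j$. Put
$$q_k=\max\{P_k(i\to j):i\in G,\ j\in L\}.$$

The quantity $q_k$ is called $P_k(Max\_Path)$ in [12].

**Definition 2.2.** Let $h_k$ solve the linear system
$$h_k(i)=1+\sum_{j\in L}P_k(i\to j)h_k(j),\qquad i\in L,$$
and put
$$T_k=\max_{i\in L}h_k(i),\qquad \lambda_k=1+\ln T_k,\qquad \varepsilon_k=\max_{i\in G}\sum_{j\in L}P_k(i\to j)h_k(j).$$

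Thus $h_k(i)$ is the mean number of visits to $L$ before $G$ is reached. Directly from the definitions,
$$q_k\le\varepsilon_k\le nq_kT_k,\qquad \varepsilon_k\le Na_kT_k. \tag{1}$$
Let $\pi(k)$ be an equilibrium distribution of $P(k)$, and let $\pi_A(k)$ be its mass on a set $A$. If the global optimum is unique, the cycle formula for equilibrium distributions gives
$$\varepsilon_k=\pi_L(k)/\pi_G(k). \tag{2}$$

## 3. Proof of convergence

Lemma 3.1 divides the iterations into stages, and Theorem 3.1 bounds the failure probability in terms of these stages. Theorem 3.2 is the convergence theorem. Theorem 3.3 shows that its exponents cannot be lowered.

Dividing time into stretches on which the chain is roughly stationary is an idea of Tsitsiklis [17]. The next lemma shows that monotonicity alone limits the number of stretches needed to a multiple of $\lambda_k$. Each stretch has a drift function in the sense of Foster [7].

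**Lemma 3.1.** *Under (A1)–(A4), there is a nondecreasing sequence of positive integers $m(k)$, called stage numbers, with the following properties.*

*(i) $m(k)\le C\lambda_k$.*

*(ii) $T_k\le CT_{k'}$ whenever $m(k)=m(k')$.*

*(iii) For each $k$ there is a function $Y:\Omega\to[0,CT_k]$, with $Y=0$ on $G$ and $Y\le Ch_k$ on $L$, such that*
$$\sum_jP_{i,j}(k')Y(j)\le Y(i)-1\qquad(i\notin G) \tag{3}$$
*for every $k'\ge k$ with $m(k')=m(k)$.*

**Proof.** See Appendix 1.

For the finite-time bound, fix times $s<t$ and any set $\mathcal E$ of iterations. Let $I_m$ be the set of times $r\in[s,t)$ with $m(k(r))=m$. With the convention $\max\emptyset=0$, put
$$A_m=\sum_{r\in I_m}\frac1{T_{k(r)}},\qquad e_m=\max\{\varepsilon_{k(r)}:r\in I_m,\ k(r)\notin\mathcal E\}.$$

**Theorem 3.1.** *Under (A1)–(A4), for every initial solution,*
$$\Pr(X_t\notin G)\le C\exp\Big(-\kappa\sum_m\min(A_m,A_m^n)\Big)+C\sum_me_m+C\sum_{\substack{k\in\mathcal E\\k\ge k(s)}}M_kq_k+Ca_{k(s)}. \tag{4}$$
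*The first term alone bounds the probability that $G$ is not visited during $[s,t]$.*

**Proof.** See Appendix 2.

The main theorem does not refer to the stages. For $\alpha,\beta\ge0$, consider the following two conditions.

**(E$_\alpha$)** $\displaystyle\sum_k\frac{M_k}{T_k\lambda_k^{\alpha}}=\infty$.

**(F$_\beta$)** For some set $\mathcal E$ of iterations, possibly empty, $\varepsilon_k\lambda_k^\beta$ is bounded for $k\notin\mathcal E$, and $\sum_{k\in\mathcal E}M_kq_k<\infty$.

**Theorem 3.2.** *Assume (A1)–(A4), and assume (E$_\alpha$) for some $\alpha>1-1/n$. Then, from every initial solution, the algorithm visits $G$ with probability one. If (F$_\beta$) also holds for some $\beta>1$, then*
$$\lim_{t\to\infty}\Pr(X_t\in G)=1.$$
*When $n=1$, the value $\alpha=0$ is also allowed.*

**Proof.** See Appendix 3.

For comparison, Theorem 3.2 of [12] assumes that $\lim_k\pi(k)$ exists and imposes three series conditions:

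- (e) the smallest positive path probabilities from $L$ have infinite sum;
- (f) $\sum_kq_k<\infty$;
- (g) the largest equilibrium-weighted path probabilities between distinct local optima have finite sum.

For bounded inner loops, (f) is the special case of (F$_\beta$) in which $\mathcal E$ contains every iteration. In general, (F$_\beta$) asks for summability only over the iterations at which $\varepsilon_k$ fails to be logarithmically small. Condition (g) and the existence of the limit are not needed. Condition (E$_\alpha$) replaces (e). It is not implied by (e), and Theorem 3.3 shows that (e) is insufficient for finite inner loops.

Long inner loops are covered directly by (4). Taking $s$ to be the start of iteration $k(t)-1$ shows that, under (A1)–(A4), the algorithm converges whenever $M_k/T_k\to\infty$ and $\varepsilon_k\to0$.

Corollary 3.1 recovers the equilibrium conclusion of [12] from the new conditions.

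**Corollary 3.1.** *Under all the hypotheses of Theorem 3.2, $\limsup_k\pi_G(k)=1$. In particular, if $\lim_k\pi(k)$ exists, then it is concentrated on $G$.*

**Proof.** See Appendix 4.

Theorem 3.3 shows that convergence can fail at either endpoint, even for reversible chains.

**Theorem 3.3.** *For every $n\ge2$ there is an instance with symmetric neighborhoods, one global optimum and $n$ local optima that admits the following two GHC algorithms. Both have fixed generation probabilities, reversible matrices $P(k)$, and positive, nonincreasing hill climbing probabilities that tend to zero.*

*(i) The first has $M_k=1$ and satisfies every hypothesis of [12, Theorem 3.2]. It satisfies (E$_\alpha$) with $\alpha=1-1/n$, and (F$_\beta$) for every $\beta$. Yet, from a suitable initial solution, it never visits $G$ with probability at least $1/2$.*

*(ii) The second satisfies (E$_\alpha$) for every $\alpha$, and $\varepsilon_k\lambda_k\to0$. Yet $\liminf_t\Pr(X_t\in G)=0$ for every initial solution.*

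**Proof.** See Appendix 5.

Both conditions become weaker as their exponents decrease. Theorems 3.2 and 3.3 therefore give the following characterization.

**Corollary 3.2.** *Let $n\ge2$. Conditions (E$_\alpha$) and (F$_\beta$) guarantee convergence of every GHC algorithm satisfying (A1)–(A4), on every instance with $n$ local optima, if and only if $\alpha>1-1/n$ and $\beta>1$.*

## 4. Illustrative examples

Section 4.1 returns to the main example of [12]. Sections 4.2 and 4.3 treat standard algorithms, assuming (A2) and a connected, symmetric neighborhood graph.

### 4.1. Acceptance as a rational function of $k$

The eight-solution example in [12, Section 4.1] has three local optima. Its path probabilities give $h_k=(8k,16k,16k)$, so $T_k=16k$ and $\varepsilon_k=6/k$. Conditions (E$_1$) and (F$_2$) hold with $M_k=1$. Hence a single step per outer iteration suffices for convergence.

Now replace $k$ by $\sqrt k$ in the acceptance probabilities at the local optima. At the global optimum, use the acceptance probability $k^{-1/2}(\ln k)^{-2}$, for $k\ge3$. Then $T_k=16\sqrt k$ and $\varepsilon_k=6(\ln k)^{-2}$. Conditions (f) and (g) both fail, but (E$_1$) and (F$_2$) hold. The algorithm again converges with $M_k=1$.

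### 4.2. GHC formulated as simulated annealing

Accept uphill moves with probability $\exp(-\Delta_{i,j}/\tau_k)$, where $\tau_k$ decreases to zero. Let $d^*>0$ be Hajek's critical depth, and let $\Delta>0$ be the gap between the two smallest cost values. Standard estimates [2] give
$$T_k=O(e^{d^*/\tau_k}),\qquad \varepsilon_k=O(e^{-\Delta/\tau_k}).$$
Thus (F$_\beta$) holds for every $\beta$, with $\mathcal E$ empty. Condition (E$_1$) holds if $\sum_kM_k\tau_ke^{-d^*/\tau_k}=\infty$.

This includes $M_k=1$ and $\tau_k=d^*/\ln(k+1)$, the critical logarithmic schedule of [9]. For this particular family, Hajek's condition omits the factor $\tau_k$ and remains slightly sharper.

### 4.3. GHC formulated as the noising method or threshold accepting

Let $R_k(i,j)=R_k$ have unbounded support, decrease stochastically, and tend to zero in probability. Then (A1)–(A4) hold, however the shape of the distribution changes with $k$.

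Suppose, for example, that $-\ln\Pr(R_k\ge x)=(x+o(1))/\tau_k$ for each $x>0$. Gamma noise of fixed shape and scale $\tau_k$ has this property. By formula (7) below, the estimates of Section 4.2 change only by factors $e^{o(1/\tau_k)}$. The algorithm therefore converges if $\sum_kM_ke^{-d/\tau_k}=\infty$ for some $d>d^*$. No smoothness of the error term is required.

Deterministic thresholds that tend to zero are not covered. They violate (A1) whenever some local optimum has only strictly costlier neighbors.

## 5. Implications and conclusions

For a monotone GHC algorithm, convergence with finite inner loops can be certified from one $n\times n$ linear system per iteration. The exponents in Theorem 3.2 reflect two effects. First, the algorithm may have to leave all $n$ local optima in succession within one stage, because the next stage can undo its progress. Second, each stage can remove probability of order $\varepsilon_k$ from the global optima, and these losses can accumulate. Theorem 3.3 shows that both effects occur.

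The sharpness proved here concerns the exponents, over the whole monotone class. The conditions are not claimed to be necessary for an individual algorithm. The exact thresholds on scales finer than powers of $\lambda_k$ are not determined, and schedules that violate (A4) are not treated.

## Appendix 1. Proof of Lemma 3.1.

From each solution in $H$, fewer than $N$ strictly descending moves lead to $L\cup G$. Each such move has probability at least $\gamma$. Hence there is $\theta\in(0,1)$, depending only on $N$ and $\gamma$, such that under any sequence of the matrices $P(k)$,
$$\Pr(X_r,\dots,X_{r+d}\in H\mid X_0,\dots,X_r)\le C\theta^d. \tag{5}$$
Let $u_P(i)$ be the mean hitting time of $G$ from $i$ under a fixed matrix $P$. By (5), each stay in $H$ has bounded conditional mean. Therefore
$$u_{P(k)}\le Ch_k\ \text{ on }L,\qquad u_{P(k)}\le CT_k\ \text{ on }\Omega. \tag{6}$$

A *forest rooted in $S$* assigns one outgoing arc to each solution outside $S$, without creating cycles. For nonnegative arc weights $Q$, let $F_Q(S)$ be the sum, over these forests, of the product of their arc weights. In particular, $F_Q(\Omega)=1$.

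The classical forest formula [2,8,15] is as follows. If $S$ is accessible from every solution under $P$, and $i,j\notin S$, then the mean number of visits to $j$ before hitting $S$, starting at $i$, is
$$\Gamma_P^S(i,j)=\frac{F_P^{\,i,j}(S\cup\{j\})}{F_P(S)}. \tag{7}$$
The numerator counts only the forests in which $i$ belongs to the tree rooted at $j$. When $i=j$, it counts all forests rooted in $S\cup\{j\}$.

For $i\ne j$, put $Q_{i,j}(k)=\sup_{k'\ge k}P_{i,j}(k')$. These weights are nonincreasing in $k$, and $P(k)\le Q(k)\le KP(k)$ off the diagonal. Define the positive, nonincreasing sequences
$$Z_k=F_{Q(k)}(G),\qquad Z_k'=\sum_{j\in L}F_{Q(k)}(G\cup\{j\}).$$
Write $\Gamma=\Gamma^G_{P(k)}$. Since $h_k(i)=\sum_{j\in L}\Gamma(i,j)$ and $\Gamma(i,j)\le\Gamma(j,j)\le h_k(j)$, the sum $\sum_{j\in L}\Gamma(j,j)$ lies between $T_k$ and $nT_k$. By (7),
$$\kappa T_k\le Z_k'/Z_k\le CT_k. \tag{8}$$
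Set
$$m(k)=1+\left\lfloor\log_2\frac{Z_1Z_1'}{Z_kZ_k'}\right\rfloor.$$

*Proof of (i).* Enlarge the root set from $G$ to $\Omega$, one solution at a time. This expresses $1/F_{P(k)}(G)$ as a product of at most $N$ factors of the form $\Gamma^S_{P(k)}(j,j)$ with $S\supset G$. Each factor is at most $CT_k$, by (6). Hence $Z_k\ge(CT_k)^{-N}$. Since $Z_k'\ge\kappa Z_k$ and $Z_1Z_1'\le C$, part (i) follows.

*Proof of (ii).* Within a stage, the product $Z_kZ_k'$ decreases by a factor less than two. Both factors are nonincreasing, so the same holds for each of them. Now apply (8).

*Proof of (iii).* Fix $k$. Let $Q^-$ be the entrywise infimum of $Q(k')$ over the iterations $k'\ge k$ in its stage. By monotonicity and continuity, $F_{Q^-}(G)\ge Z_k/2$.

Let $\mathcal P$ be the compact set of stochastic matrices satisfying $Q^-/K\le P\le Q(k)$ off the diagonal. It contains all the matrices $P(k')$ in question. For $P\in\mathcal P$ and $S=G$, the denominator of (7) is at least $F_{P(k)}(G)/(2K^N)>0$. Each numerator is at most $K^N$ times its value at $P(k)$. Thus $u_P$ is continuous on $\mathcal P$, and
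$$u_P\le2K^{2N}u_{P(k)}.$$

Choose $P^*\in\mathcal P$ maximizing $\sum_iu_P(i)$, and put $Y=u_{P^*}$. The bounds on $Y$ follow from (6).

Inequality (3) follows by policy improvement [11]. Suppose that $(PY)(i)>Y(i)-1$ for some $P\in\mathcal P$ and $i\notin G$. Replace row $i$ of $P^*$ by row $i$ of $P$, obtaining $P'\in\mathcal P$. Outside $G$,
$$u_{P'}-Y=\Gamma^G_{P'}(1+P'Y-Y).$$
The right side is nonnegative, and is positive at $i$. This contradicts the choice of $P^*$. □

## Appendix 2. Proof of Theorem 3.1.

*Step 1: Reaching $G$ within a stage.* Suppose $I_m$ is nonempty. Let $k$ be the first iteration that it meets, take $Y$ from Lemma 3.1(iii), and put $\bar Y=\max Y\le CT_k$.

Consider a subinterval of $I_m$ of length $\ell\ge C_1\lambda_k$, and put $b=\lfloor\ell/(2n+1)\rfloor$. Choose the constant $C_1\ge1$ so large that $b\ge1$ and the bound in (5), with $d=b$, is at most $1/(2(\bar Y+1))$. To define stopping times, continue the chain beyond the subinterval with matrix $P(k)$. This does not affect events within the subinterval.

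Suppose the chain is at $x\in L$, and measure time from that moment. Let $\sigma$ be the hitting time of
$$G\cup\{j\in L:Y(j)<Y(x)\}.$$
Let $\rho$ be the first time, at or after $b$, at which the chain is in $L\cup G$. By (3) and optional stopping,
$$\mathbb E[\sigma\wedge\rho]+\mathbb E[Y(X_{\sigma\wedge\rho})]\le Y(x).$$
On $\{\sigma>\rho\}$ we have $\rho\ge b$ and $Y(X_\rho)\ge Y(x)$. Therefore $\Pr(\sigma\le\rho)\ge b/(b+\bar Y)$. Subtracting the bound (5) for $\Pr(\rho>2b)$ gives
$$\Pr(\sigma\le2b)\ge\frac{b}{2(b+\bar Y)}.$$

From any solution, the chain reaches $L\cup G$ within $b$ steps with probability at least $1/2$. At most $n$ descents of the above kind then lead to $G$. By the strong Markov property, $G$ is visited during the subinterval with probability at least
$$\kappa\min(1,\ell/T_k)^n. \tag{9}$$

Suppose $|I_m|\ge C_1\lambda_k$. If $|I_m|<\lceil C_1T_k\rceil$, apply (9) to $I_m$. Otherwise, apply it to successive pieces of length $\lceil C_1T_k\rceil$, which is allowed because $\lambda_k\le T_k$. By Lemma 3.1(ii), $|I_m|/T_k$ is within constant factors of $A_m$. In either case, the conditional probability of avoiding $G$ during these steps is at most $\exp(-\kappa\min(A_m,A_m^n))$.

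If instead $|I_m|<C_1\lambda_k$, then Lemma 3.1 gives
$$A_m\le C\lambda_ke^{-\lambda_k}\le Ce^{-\kappa m}.$$
These stages contribute at most $C$ to $\sum_m\min(A_m,A_m^n)$. Multiplying the bounds for the remaining stages proves the last assertion of the theorem.

*Step 2: Entering $L$ from $G$.* For $d\ge1$ and $j\in L$, put
$$B(r,d,j)=\Pr(X_r\in G,\ X_{r+1},\dots,X_{r+d-1}\in H,\ X_{r+d}=j).$$
We claim that, for every $k\le k(r)$,
$$B(r,d,j)\le w_d\sum_{i\in G}P_k(i\to j),\qquad w_d=Cd^N\theta^d. \tag{10}$$

Erase the loops of such a trajectory by following the last exit from each solution reached. This leaves distinct solutions $z_0\in G$, $z_1,\dots,z_{l-1}\in H$ and $z_l=j$, with $l\le N$. The trajectory makes the moves $z_0\to z_1,\dots,z_{l-1}\to z_l$ in this order. Its other $d-l$ steps form at most $l-1$ stays in $H$.

Fix these solutions and the times of the $l$ moves. By (A4), (5) and the Markov property, the corresponding probability is at most
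$$C\theta^{d}\prod_{v=1}^{l}P_{z_{v-1},z_v}(k).$$
There are at most $d^N$ choices of the times. For $z_0=i$, the sum of the products over all choices of the intermediate solutions is at most $P_k(i\to j)$. This proves (10). Note that $\sum_d d\,w_d\le C$.

*Step 3: Mass outside $G$ within a stage.* Let $P_v$, for $s'\le v<t'$, be matrices that all satisfy (3) with the same function $Y$. Let $p_v$ and $\nu_v$ be nonnegative measures on $\Omega\setminus G$ such that
$$p_{s'}=0,\qquad p_{v+1}=(p_vP_v)|_{\Omega\setminus G}+\nu_v,\qquad \sum_j\nu_v(j)Y(j)\le D.$$
We claim that
$$p_v(\Omega\setminus G)\le ND\qquad(s'\le v\le t'). \tag{11}$$

Let $y$ be a value taken by $Y$ outside $G$. By (3), $y\ge1$. Outside $G$, the function $\min(Y,y)$ has drift at most $-1$ where $Y\le y$, and drift at most $0$ where $Y>y$. Put
$$\phi_v=\frac1y\sum_jp_v(j)\min(Y(j),y).$$
Then $y\phi_{v+1}\le y\phi_v-p_v(Y\le y)+D$. Since $\phi_v\le p_v(Y\le y)+p_v(Y>y)$, it follows that
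$$\phi_{v+1}\le\Big(1-\frac1y\Big)\phi_v+\frac1y\big(D+p_v(Y>y)\big).$$
Induction on $v$, together with $p_v(Y\ge y)\le\phi_v$, gives
$$\max_vp_v(Y\ge y)\le D+\max_vp_v(Y>y).$$
Applying this to the values of $Y$ in decreasing order proves (11).

*Step 4: The last visit to $G$.* By Step 1, it remains to bound the probability that $X_t\notin G$ and that the last visit to $G$ occurred at a time $r\in[s,t)$.

By (A4) and (5), the trajectories that stay in $H$ throughout $(r,t]$ contribute at most
$$\sum_rCa_{k(s)}\theta^{t-r-1}\le Ca_{k(s)}.$$
Every other trajectory first enters $L$ after $r$ at some time $r+d\le t$. By (10), those with $k(r)\in\mathcal E$ contribute at most the third term of (4).

Now fix $m$, and consider the trajectories with $r\in I_m$ and $k(r)\notin\mathcal E$. Let $s'$ be the first time in $I_m$ whose iteration is not in $\mathcal E$. Put $k=k(s')$ and $t'=1+\max I_m$. Then $s'\le r<t'$ and $\varepsilon_k\le e_m$.

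For each $d$, at most $d$ values of $r$ satisfy $r<t'<r+d$. By (10), the case $r+d>t'$ therefore contributes at most
$$\sum_dd\,w_d\sum_{i\in G,\,j\in L}P_k(i\to j)\le C\varepsilon_k.$$

For the case $r+d\le t'$, define $p_v(x)$, for $x\notin G$, as the probability of the following event: $X_v=x$, the last visit to $G$ occurred at or after $s'$, and $L$ has been visited since then. This case contributes at most $p_{t'}(\Omega\setminus G)$.

The measures $p_v$ satisfy the recursion of Step 3, with $\nu_v$ recording first entrances into $L$. By (10), $\nu_v(j)\le C\sum_{i\in G}P_k(i\to j)$ for $j\in L$, and $\nu_v$ vanishes on $H$. Take $Y$ from Lemma 3.1(iii) for iteration $k$. Since $Y\le Ch_k$ on $L$, inequality (11) applies with $D=C\varepsilon_k$.

Thus stage $m$ contributes at most $Ce_m$. Summing over $m$ proves (4). □

## Appendix 3. Proof of Theorem 3.2.

Fix $s$ and let $t\to\infty$. Then $A_m$ and $e_m$ increase to limits $\bar A_m\in[0,\infty]$ and $\bar e_m(s)$. By (E$_\alpha$) and Lemma 3.1(i),
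$$\sum_m\bar A_m\,m^{-\alpha}=\infty. \tag{12}$$

We claim that $\sum_m\min(\bar A_m,\bar A_m^n)=\infty$. For $n=1$ and $\alpha\ge0$, this is immediate from (12). For $n\ge2$, suppose that the sum is finite. Then every $\bar A_m$ is finite and $\bar A_m\to0$, so $\sum_m\bar A_m^n<\infty$. Since $\alpha n/(n-1)>1$, Hölder's inequality gives
$$\sum_m\bar A_m\,m^{-\alpha}\le\Big(\sum_m\bar A_m^n\Big)^{1/n}\Big(\sum_mm^{-\alpha n/(n-1)}\Big)^{1-1/n}<\infty,$$
which contradicts (12).

Hence the first term of (4) tends to zero. In particular, $G$ is visited with probability one.

Now take $\mathcal E$ from (F$_\beta$). By (4),
$$\limsup_{t\to\infty}\Pr(X_t\notin G)\le C\sum_m\bar e_m(s)+C\sum_{\substack{k\in\mathcal E\\k\ge k(s)}}M_kq_k+Ca_{k(s)}.$$
The last two terms tend to zero as $s\to\infty$. By (F$_\beta$) and Lemma 3.1(i), $\bar e_m(s)=O(m^{-\beta})$ uniformly in $s$. For fixed $m$, the numbers $T_k$ are bounded on stage $m$, so (1) and (A3) give $\bar e_m(s)\to0$. Since $\beta>1$, dominated convergence completes the proof. □

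## Appendix 4. Proof of Corollary 3.1.

By the cycle formula, (5) and (6),
$$1-\pi_G(k)=\sum_{i\in G}\pi_i(k)\sum_{j\notin G}P_{i,j}(k)u_{P(k)}(j)\le C(a_k+\varepsilon_k). \tag{13}$$
It therefore suffices to show that $\liminf_k\varepsilon_k=0$.

Suppose that $\varepsilon_k\ge\varepsilon>0$ for all large $k$. Then (1) and (A3) give $T_k\to\infty$, so $\mathcal E$ contains all large $k$. By (1), $q_k\ge\varepsilon/(nT_k)$ for these $k$. Condition (E$_\alpha$) now gives $\sum_{k\in\mathcal E}M_kq_k=\infty$, contrary to (F$_\beta$). □

## Appendix 5. Proof of Theorem 3.3.

Both constructions alternate between two dynamics, in the spirit of Parrondo's games [10]. Each switch is accompanied by a slowdown that keeps every acceptance probability nonincreasing. In this appendix, constants depend only on $n$.

*The instance.* Arrange the solutions on a line,
$$x_0,\ y_1,\ x_1,\ y_2,\ \dots,\ y_n,\ x_n,$$
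and generate adjacent solutions uniformly. Give $x_0$ cost $0$, the other $x_i$ cost $1$, and every $y_i$ cost $2$. Then $G=\{x_0\}$ and $L=\{x_1,\dots,x_n\}$.

Write $f_i=P_{x_i,y_i}(k)$ for $1\le i\le n$, and $b_i=P_{x_i,y_{i+1}}(k)$ for $0\le i<n$. Any values in $(0,1/2]$ can be realized by tolerances that take the two values $0$ and $\Delta_{i,j}$. The corresponding path probabilities are $f_i/2$ and $b_i/2$. Each $P(k)$ is a reversible birth-and-death matrix, and (2) gives
$$\varepsilon_k=\sum_{i=1}^n\prod_{l=1}^i\frac{b_{l-1}}{f_l}. \tag{14}$$

*Rounds.* The algorithms run in rounds $m=m_0,m_0+1,\dots$, where $m_0$ is large. Put
$$\zeta_m=m^{-4},\qquad s_{m_0}=\zeta_{m_0},\qquad s_{m+1}=s_m\zeta_m^{\,n+2}.$$
Round $m$ consists of an *opening iteration* followed by a *reset*. In the opening iteration, all $f_i$ and $b_i$ with $i\ge1$ lie in $[s_m\zeta_m,s_m]$. The reset lasts $\lceil m^2/(s_m\zeta_m)\rceil$ steps and has
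$$b_i=s_m\zeta_m\ \ (i\ge1),\qquad f_i=s_m\zeta_m^2,\qquad b_0\le s_{m+1}.$$
Thus the probabilities with $i\ge1$ are nonincreasing and tend to zero. Throughout round $m$ we have $f_i\ge s_{m+1}$, so $T_k\le n(2/s_{m+1})^n$. Hence
$$\lambda_k\le Cm\ln m. \tag{15}$$

During a reset, couple the chain with the chain in which the moves of probability $f_i$ or $b_0$ are suppressed. The two differ with probability at most $2m^{-2}$. In the modified chain, $x_0$ and $x_n$ are absorbing. From any solution other than $x_0$ and $y_1$, it avoids $x_0$ and reaches $x_n$ in mean time at most $C/(s_m\zeta_m)$. From $y_1$, it moves to $x_0$ or $x_1$ in one step. Markov's inequality gives the following property.

**(R)** Except with probability $Cm^{-2}$, the reset ends in $\{x_0,x_n\}$. If it starts outside $\{x_0,y_1\}$, then except with probability $Cm^{-2}$ it avoids $x_0$ and ends at $x_n$.

*Proof of (i).* Put
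$$v_m=\frac{1}{(m\ln m)^{1/n}\ln\ln m}.$$
In the opening iteration, set all $f_i$ and $b_i$ with $i\ge1$ equal to $s_m$, and use $\lceil v_m/s_m\rceil\le2v_m/s_m$ steps.

The number $T_k$ does not depend on $b_0$. We may therefore choose positive, decreasing values of $b_0$ that are at most $s_{m+1}$ in round $m$ and at most $2^{-k}/(M_kT_k)$ at iteration $k$. By (1),
$$\sum_kM_kq_k\le\sum_kM_k\varepsilon_k<\infty. \tag{16}$$
Thus (F$_\beta$) holds for every $\beta$.

In the opening iteration, the path probabilities describe a symmetric walk, and $T_k=n(n+1)/s_m$. By (15), the series in (E$_{1-1/n}$) is at least
$$\kappa\sum_m\frac{v_m}{(m\ln m)^{1-1/n}}=\kappa\sum_m\frac1{m\ln m\,\ln\ln m}=\infty.$$

Suppose that round $m$ starts at $x_n$. Reaching $y_1$ requires at least $n$ uphill moves, and each step is uphill with conditional probability at most $2s_m$. A union bound over the times of these moves shows that $y_1$ is reached during the opening iteration with probability at most $(4v_m)^n$. By (R), the round avoids $x_0$ and ends at $x_n$, except with probability $(4v_m)^n+Cm^{-2}$.

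Since $n\ge2$,
$$\sum_mv_m^n=\sum_m\frac1{m\ln m\,(\ln\ln m)^n}<\infty.$$
For large $m_0$, the exceptional probabilities sum to at most $1/2$. The algorithm started at $x_n$ then avoids $G$ forever with probability at least $1/2$.

Finally, regard each step as a separate outer iteration. This changes neither the process nor the conditions just verified. Conditions (a)–(d) of [12] hold by construction. The smallest positive path probability from $L$ during an opening iteration is $s_m/2$, so the series in (e) is at least $\sum_mv_m/2=\infty$. The terms of (f) and (g) are at most $\varepsilon_k$, by (1) and (2), so both series converge by (16). By (13), $\pi(k)$ tends to the point mass at $x_0$.

*Proof of (ii).* Now put
$$v_m=\frac1{m\ln m\,\ln\ln m}.$$
The opening iteration lasts $M=\lceil1/s_m\rceil$ steps. It has $f_1=s_m$ and $b_0=v_ms_m$, while every other $f_i$ and $b_i$ equals $s_m\zeta_m$. In the reset, take $b_0=s_{m+1}$. The values of $b_0$ are then nonincreasing as well.

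By (14), $\varepsilon_k=nv_m$ in the opening iteration and $\varepsilon_k\le n\zeta_m$ in the reset. Together with (15), this gives $\varepsilon_k\lambda_k\to0$.

An opening iteration that starts at $x_n$ stays there except with probability $2\zeta_m$. One that starts at $x_0$ ends at $x_1$ with probability at least
$$(M-1)\,\frac{v_ms_m}{2}\,(1-2s_m)^M\ge\kappa v_m.$$
This bound counts the trajectories that make the moves $x_0\to y_1\to x_1$ and no others.

Let $z_m$ be the largest probability, over all initial solutions, that round $m$ does not start at $x_n$. Applying (R) to the resets of rounds $m-1$ and $m$ gives
$$z_{m+1}\le(1-\kappa v_m)z_m+Cm^{-2}\qquad(m>m_0). \tag{17}$$
Since $\sum_mv_m=\infty$ and $\sum_mm^{-2}<\infty$, it follows that $z_m\to0$.

It remains to enforce (E$_\alpha$). Choose a round $m_1$ with $z_{m_1}\le1/2$, and lengthen its reset to at least $T_k^2$ steps. This does not change $z_{m_1}$, and (17) holds again from round $m_1+2$ onward. Choose a later round $m_2$ with $z_{m_2}\le1/3$, lengthen its reset in the same way, and continue.

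No transition matrix is altered, so monotonicity and $\varepsilon_k\lambda_k\to0$ are preserved. Each lengthened reset contributes at least $T_k/\lambda_k^\alpha$ to the series in (E$_\alpha$). For fixed $\alpha$ these contributions are bounded away from zero, so (E$_\alpha$) holds for every $\alpha$. At the start of round $m_l$, the algorithm is in $G$ with probability at most $1/(l+1)$. Hence $\liminf_t\Pr(X_t\in G)=0$. □
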